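# A Short Proof that AdaBoost is Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett and Traskin proved that the risk of AdaBoost converges almost surely to the Bayes risk when the algorithm is stopped after $n^{1-\varepsilon}$ iterations on a sample of size $n$. We give a short proof under the same assumptions. Its main step is a deterministic lemma: after $t$ iterations, a positive multiple of the output has $l_1$-norm $O(\sqrt t)$ and nearly minimal empirical exponential loss. The standard generalization bound for voting classifiers then completes the argument. The same lemma also gives consistency for up to $o(n^{1+1/V})$ iterations, where $V$ is the VC-dimension of the base class.

**Keywords:** boosting, AdaBoost, consistency, early stopping

## 1. Introduction

AdaBoost (Freund and Schapire, 1997) builds a linear combination of base classifiers by greedy minimization of the exponential loss. It can overfit if it is never stopped (Jiang, 2002), so consistency requires some form of regularization. The analysis is easiest when the $l_1$-norm of the combination is controlled, either directly (Lugosi and Vayatis, 2004) or through the step sizes (Zhang and Yu, 2005). The generalization bounds of Koltchinskii and Panchenko (2002) then apply, and they involve only the complexity of the base class.

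For the unmodified algorithm, Jiang (2004) showed under regularity conditions that consistent stopping times exist. The main result of Bartlett and Traskin (2007, Corollary 9) is that $n^{1-\varepsilon}$ iterations work for every $\varepsilon\in(0,1)$, provided the base class has finite VC-dimension and a rich enough span. Their proof treats the output as an arbitrary combination of $t$ base classifiers and bounds the pseudo-dimension of such combinations. It also needs a convergence theorem for the algorithm. That theorem rests on a lower bound for the curvature of the empirical loss, and zero Bayes risk has to be treated separately.

The simplest proof we know of is that of Schapire and Freund (2012, Chapter 12). It follows the same plan, but uses the convergence rate of Mukherjee et al. (2013), which is obtained by showing that a potential function is monotone and then solving a recursion. It still needs uniform convergence over all $t$-term combinations. For Lipschitz losses such as the logistic loss, Telgarsky (2013) bounds the norm of the iterates by $O(\sqrt t)$. His bound holds with high probability when the optimal loss is positive, and it uses a solution of the dual problem. Zero optimal loss requires a different argument.

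In this paper we reduce unmodified AdaBoost to the easy, norm-controlled case. Multiplying the output by a positive number does not change the classifier, so in the analysis we may shrink the vector of step sizes into a Euclidean ball of fixed radius. If shrinking is needed, Jensen's inequality shows that the shrunken function has small loss. If it is not needed, some step was very short, and convexity shows that the loss was already nearly minimal at that step. In both cases the $l_1$-norm is $O(\sqrt t)$.

This argument (Lemma 4) holds for every sample. It replaces both the complexity bound for $t$-term combinations and the convergence theorem, and it does not distinguish between zero and positive Bayes risk.

The shrinking step is the part we believe to be new. The use of square-summable steps and the harmonic series goes back to Jones (1987), and appears for boosting in Bickel et al. (2006) and Bartlett and Traskin (2007, Appendix C). Clipping is taken from the latter paper. Lemmas 2 and 3 are standard, and we include their proofs.

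## 2. Notation

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathcal X\times\{-1,1\}$, and let the sample consist of $(X_i,Y_i)$, $i\le n$. Put $g(z)=1$ for $z>0$ and $g(z)=-1$ otherwise. The risk $L$ of a classifier is its probability of misclassifying $(X,Y)$, given the sample. With $\eta(x)=\mathbf P(Y=1\mid X=x)$, the Bayes classifier is $g^\star=g(2\eta-1)$ and the Bayes risk is $L^\star=L(g^\star)$.

Let $\mathcal H$ be a class of measurable base classifiers $h:\mathcal X\to\{-1,1\}$, with VC-dimension $V$ and linear span $\mathcal F$. As usual, suprema over these classes and the choices made by the algorithm are assumed measurable. Define
$$\|f\|_\star=\inf\Big\{\sum_j|a_j| : f=\sum_j a_jh_j,\ h_j\in\mathcal H\Big\},\qquad \mathcal B_b=\{f\in\mathcal F:\|f\|_\star\le b\}.$$
For a loss function $\varphi$ write
$$R_\varphi(f)=\mathrm E\,\varphi(Yf(X)),\qquad R_{\varphi,n}(f)=\frac1n\sum_{i=1}^n\varphi(Y_if(X_i)).$$
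For the exponential loss $e^{-z}$ we write simply $R$ and $R_n$. The infimum of $R$ over all measurable functions is $R^\star$.

Fix $\gamma\in(0,1]$. AdaBoost with $t$ iterations is the following procedure.

1. Start from $f_0=0$.
2. For $k=1,\dots,t$ let $f_k=f_{k-1}+\alpha_kh_k$, where $\alpha_k$ minimizes $R_n(f_{k-1}+\alpha h_k)$ over $\alpha\in\mathbb R$, and $h_k\in\mathcal H$ is chosen so that
$$R_n(f_k)\le\gamma\inf_{h\in\mathcal H,\,\alpha\in\mathbb R}R_n(f_{k-1}+\alpha h)+(1-\gamma)R_n(f_{k-1}).\tag{1}$$
3. Return $g\circ f_t$.

The original algorithm has $\gamma=1$. Smaller values allow an approximate choice of $h_k$, as in Bartlett and Traskin (2007). The step size is infinite only when one of $\pm h_k$ classifies the whole sample correctly. In that case the algorithm halts and returns that classifier.

## 3. Consistency of the Boosting Procedure

Besides finite VC-dimension we need one assumption. It is implied by the denseness condition of Bartlett and Traskin (2007), in which the infimum is over nonnegative combinations.

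**Condition 1 (Denseness)** $\ \inf_{f\in\mathcal F}R(f)=R^\star$.

**Theorem 1** *Assume $V<\infty$ and Condition 1. Let $t_n\to\infty$ with $t_n=o(n/\ln n)$; for example, $t_n=\lfloor n^{1-\varepsilon}\rfloor$ with $\varepsilon\in(0,1)$. Then the classifier $g_n$ returned by AdaBoost after $t_n$ iterations on the sample of size $n$ satisfies $L(g_n)\to L^\star$ almost surely.*

The proof has a single parameter $\lambda\ge1$, which does not depend on $n$. From now on $\varphi$ is the clipped exponential loss
$$\varphi(z)=\min\{\lambda,\max\{1/\lambda,\,e^{-z}\}\}.$$
It is $\lambda$-Lipschitz, takes values in $[0,\lambda]$, and satisfies
$$\varphi(-z)=1/\varphi(z),\qquad \varphi(z)\le e^{-z}+1/\lambda.\tag{2}$$

Section 3.1 bounds the excess risk in terms of $R_\varphi$, and Section 3.2 compares $R_\varphi$ with $R_{\varphi,n}$ on $l_\star$-balls. Neither involves the algorithm. Section 3.3 proves the lemma about AdaBoost, and Section 3.4 combines the three.

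### 3.1 Comparison of Risks

The following is the comparison inequality of Zhang (2004) for the exponential loss (see also Bartlett et al., 2006), written for the clipped loss.

**Lemma 2** *For every measurable $f$,* $\ \frac12\big(L(g\circ f)-L^\star\big)^2\le R_\varphi(f)-R^\star$.

**Proof** Let $m=|2\eta(X)-1|$ and let $I$ be the indicator of $g(f(X))\ne g^\star(X)$, so that $L(g\circ f)-L^\star=\mathrm E(mI)$. With $v=\varphi(g^\star(X)f(X))$, (2) gives
$$\mathrm E\big[\varphi(Yf(X))\mid X\big]=\frac{1+m}{2}\,v+\frac{1-m}{2}\,v^{-1}.$$
This is at least $\sqrt{1-m^2}$ by the arithmetic-geometric mean inequality. If $I=1$ then $v\ge1$, so it is at least $(v+v^{-1})/2\ge1\ge\sqrt{1-m^2}+m^2/2$. Hence
$$R_\varphi(f)\ge \mathrm E\sqrt{1-m^2}+\tfrac12\mathrm E(m^2I)\ge \mathrm E\sqrt{1-m^2}+\tfrac12\big(\mathrm E(mI)\big)^2 .$$
Finally, evaluating $R$ at $\frac12\ln\frac{\eta+s}{1-\eta+s}$ and letting $s\downarrow0$ gives $R^\star\le2\,\mathrm E\sqrt{\eta(1-\eta)}=\mathrm E\sqrt{1-m^2}$. ■

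### 3.2 Uniform Convergence on $l_\star$-Balls

For a bounded set $A\subset\mathbb R^n$ let $\rho(A)=\mathrm E\sup_{a\in A}\frac1n\sum_i\sigma_ia_i$, where the $\sigma_i$ are independent uniform signs. We use three textbook facts (Mohri et al., 2018, Theorem 3.3, Lemma 5.7, and Theorems 3.7 and 3.17).

- **(a)** Let $\mathcal G$ be a class of functions with values in $[0,\lambda]$, and let $Z_1,\dots,Z_n$ be i.i.d. With probability at least $1-n^{-2}$,
$$\sup_{q\in\mathcal G}\Big(\mathrm Eq(Z_1)-\frac1n\sum_iq(Z_i)\Big)\le2\,\mathrm E\rho\big(\{(q(Z_i))_{i\le n}:q\in\mathcal G\}\big)+\lambda\sqrt{\frac{\ln n}{n}}.$$
- **(b)** Applying a $\lambda$-Lipschitz function to every coordinate multiplies $\rho(A)$ by at most $\lambda$.
- **(c)** If $A\subseteq\{-1,1\}^n$ then $\rho(A)\le\sqrt{2\ln|A|/n}$. The class $\mathcal H$ realizes at most $(n+1)^V$ sign patterns on $n$ points.

They give the usual bound for voting classifiers (Koltchinskii and Panchenko, 2002). Let
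$$D_n(b)=\sup_{f\in\mathcal B_b}\big(R_\varphi(f)-R_{\varphi,n}(f)\big),$$
which is nonnegative because $0\in\mathcal B_b$.

**Lemma 3** *If $V<\infty$ and $b_n^2=o(n/\ln n)$, then $D_n(b_n)\to0$ almost surely.*

**Proof** Let $A$ consist of the vectors $\pm(Y_ih(X_i))_{i\le n}$, $h\in\mathcal H$. For $f\in\mathcal B_b$ we have $\sum_i\sigma_iY_if(X_i)\le b\max_{a\in A}\sum_i\sigma_ia_i$. So by (a), (b) and (c), with probability at least $1-n^{-2}$,
$$D_n(b_n)\le2\lambda b_n\sqrt{\frac{2\ln\big(2(n+1)^V\big)}{n}}+\lambda\sqrt{\frac{\ln n}{n}}.$$
The right side tends to zero, and the Borel-Cantelli lemma applies. ■

### 3.3 Algorithmic Convergence of AdaBoost

We first record what one step does. The *edge* of a function $u$ at step $k$ is the linear functional
$$\delta_k(u)=\frac{\sum_ie^{-Y_if_{k-1}(X_i)}\,Y_iu(X_i)}{\sum_ie^{-Y_if_{k-1}(X_i)}}.$$
Since $e^{-\alpha s}=\cosh\alpha-s\sinh\alpha$ for $s=\pm1$, every $h\in\mathcal H$ satisfies
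$$R_n(f_{k-1}+\alpha h)=R_n(f_{k-1})\big(\cosh\alpha-\delta_k(h)\sinh\alpha\big).$$
The last factor has infimum $\sqrt{1-\delta_k(h)^2}$. When $|\delta_k(h)|<1$, this is attained at $\tanh\alpha=\delta_k(h)$, where it equals $1/\cosh\alpha$. We obtain the formula of Freund and Schapire (1997) in the form
$$R_n(f_k)=R_n(f_{k-1})/\cosh\alpha_k.\tag{3}$$
Now divide (1) by $R_n(f_{k-1})$ and use $\cosh\alpha\le e^{\alpha^2/2}$. For every $h\in\mathcal H$,
$$1-\frac{\alpha_k^2}2\le\frac1{\cosh\alpha_k}\le\gamma\sqrt{1-\delta_k(h)^2}+1-\gamma\le1-\frac{\gamma\,\delta_k(h)^2}2 .$$
So $|\delta_k(h)|\le|\alpha_k|/\sqrt\gamma$, and by linearity
$$|\delta_k(u)|\le|\alpha_k|\,\|u\|_\star/\sqrt\gamma\qquad\text{for all }u\in\mathcal F.\tag{4}$$

**Lemma 4** *For every sample, every $t\ge2$ and every $\lambda\ge1$, the classifier returned by AdaBoost after $t$ iterations equals $g\circ f$ for some $f\in\mathcal B_{\lambda\sqrt t}$ such that*
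$$R_n(f)\le R_n(\bar f)+\frac2{\lambda^2}+\frac{2\lambda^2}{\sqrt{\gamma\ln t}}\qquad\text{for all }\bar f\in\mathcal B_\lambda .$$

**Proof** If the algorithm halts with $\pm h_k$, take $f=\pm\lambda h_k$, for which $R_n(f)=e^{-\lambda}\le2/\lambda^2$. Otherwise let $c$ be the largest number in $(0,1]$ with $\sum_{k\le t}(c\alpha_k)^2\le\lambda^2$, and take $f=cf_t$. Then $g\circ f=g\circ f_t$, and $\|f\|_\star\le\lambda\sqrt t$ by the Cauchy-Schwarz inequality.

*Case $c<1$.* Here $\sum_k(c\alpha_k)^2=\lambda^2$. Jensen's inequality for the concave function $x^c$ gives both $R_n(cf_t)\le R_n(f_t)^c$ and $\cosh(c\alpha)\le(\cosh\alpha)^c$. By (3),
$$R_n(f)\le\prod_k\frac1{(\cosh\alpha_k)^c}\le\prod_k\frac1{\cosh(c\alpha_k)}\le\prod_k\frac1{1+(c\alpha_k)^2/2}\le\frac2{\lambda^2}.$$

*Case $c=1$.* Here $\sum_k\alpha_k^2\le\lambda^2$. Since $\sum_{k\le t}1/k>\ln t$, some $k\le t$ has $\alpha_k^2\le\lambda^2/(k\ln t)$. Put $u=\bar f-f_{k-1}$. By Cauchy-Schwarz again, $\|u\|_\star\le\lambda+\lambda\sqrt{k-1}\le2\lambda\sqrt k$. The inequality $e^{-z}\ge1-z$ gives $R_n(\bar f)\ge R_n(f_{k-1})(1-\delta_k(u))$, and (3) gives $R_n(f_t)\le R_n(f_{k-1})\le1$. Therefore, by (4),
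$$R_n(f)-R_n(\bar f)\le|\delta_k(u)|\le\frac{\lambda}{\sqrt{k\ln t}}\cdot\frac{2\lambda\sqrt k}{\sqrt\gamma}=\frac{2\lambda^2}{\sqrt{\gamma\ln t}}.\qquad■$$

### 3.4 Consistency of AdaBoost

**Proof of Theorem 1** Fix $\bar f\in\mathcal F$ and $\lambda\ge\max\{1,\|\bar f\|_\star\}$. For $n$ with $t_n\ge2$, let $f$ be the function given by Lemma 4 with $t=t_n$. Then
$$\begin{aligned}
R^\star+\tfrac12\big(L(g_n)-L^\star\big)^2&\le R_\varphi(f)&&\text{by Lemma 2}\\
&\le R_n(f)+\frac1\lambda+D_n(\lambda\sqrt{t_n})&&\text{by (2)}\\
&\le R_n(\bar f)+\frac3\lambda+\frac{2\lambda^2}{\sqrt{\gamma\ln t_n}}+D_n(\lambda\sqrt{t_n})&&\text{by Lemma 4.}
\end{aligned}$$
The last two terms tend to zero almost surely, by $t_n\to\infty$ and Lemma 3. The strong law of large numbers gives $R_n(\bar f)\to R(\bar f)$. So, almost surely,
$$\limsup_{n\to\infty}\tfrac12\big(L(g_n)-L^\star\big)^2\le R(\bar f)-R^\star+\frac3\lambda .$$
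The left side does not depend on $(\bar f,\lambda)$. By Condition 1, the right side tends to zero along some sequence of such pairs. ■

## 4. Discussion

The proof uses nothing about AdaBoost beyond the one-step relations (3) and (4), and no complexity bound beyond that of $\mathcal H$. It is designed for consistency and not for rates. The optimization error in Lemma 4 decays logarithmically in $t$, as in Bartlett and Traskin (2007), whereas the longer analysis of Schapire and Freund (2012) gives polynomial decay.

Bartlett and Traskin (2007, Corollary 10) also treat the quadratic loss $(1-z)^2$, and our proof covers it with small changes. Redefine $\delta_k(u)=\frac1n\sum_i(Y_i-f_{k-1}(X_i))u(X_i)$. The best step along $h$ has size $\delta_k(h)$ and lowers the empirical loss by $\delta_k(h)^2$. So (4) holds and $\sum_k\alpha_k^2\le1$. Only the case $c=1$ of Lemma 4 occurs, with $2|\delta_k(u)|$ in place of $|\delta_k(u)|$. Let $\pi$ denote clipping to $[-1,1]$, and take $\lambda\ge4$ and $\varphi(z)=(1-\pi(z))^2\le(1-z)^2$. Lemma 2 is replaced by
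$$R_\varphi(f)-R^\star=\mathrm E\big(\pi(f(X))-(2\eta(X)-1)\big)^2\ge\mathrm E(m^2I)\ge\big(L(g\circ f)-L^\star\big)^2,$$
and the rest is unchanged.

Bartlett and Traskin asked what happens between $n^{1-\varepsilon}$ and $n^2\ln n$ iterations. Counting the terms of a combination gives no information once $t\ge n$, but Lemma 4 still does. Appendix A shows that AdaBoost remains consistent for $t_n=o(n^{1+1/V})$. In particular, $t_n=n$ is a consistent stopping rule under the assumptions on $\mathcal H$ in Theorem 1. The exponent cannot be improved for $V=1$. We have not determined whether it is optimal for larger $V$.

## Appendix A. Later Stopping Times

This appendix is not needed for Theorem 1.

**Theorem 5** *Assume $1\le V<\infty$ and Condition 1. If $t_n\to\infty$ and $t_n=o(n^{1+1/V})$, then $L(g_n)\to L^\star$ almost surely.*

**Proof** Section 3.4 uses the upper bound on $t_n$ only to show that $D_n(\lambda\sqrt{t_n})\to0$ almost surely. We derive this from two classical bounds involving covering numbers $\mathcal N$.

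The first is the entropy bound for the symmetric convex hull of a VC class (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.6.9). There is a constant $K$, depending only on $V$, such that for every probability measure $Q$ and every $s>0$,
$$\ln\mathcal N(s,\mathcal B_1,L_2(Q))\le Ks^{-2V/(V+1)}.$$
The second is Pollard's inequality (Devroye et al., 1996, Theorem 29.1). In the setting of fact (a), with empirical measure $P_n$,
$$\mathbf P\Big(\sup_{q\in\mathcal G}\Big|\mathrm Eq(Z_1)-\frac1n\sum_iq(Z_i)\Big|>s\Big)\le8\,\mathrm E\,\mathcal N(s/8,\mathcal G,L_1(P_n))\,e^{-ns^2/(128\lambda^2)}.$$

Take $\mathcal G=\{(x,y)\mapsto\varphi(yf(x)):f\in\mathcal B_b\}$. Since $\varphi$ is $\lambda$-Lipschitz, an $s/(8\lambda b)$-cover of $\mathcal B_1$ in $L_2(P_n)$ yields an $s/8$-cover of $\mathcal G$ in $L_1(P_n)$. Hence
$$\mathbf P(D_n(b)>s)\le8\exp\Big(K\Big(\frac{8\lambda b}{s}\Big)^{2V/(V+1)}-\frac{ns^2}{128\lambda^2}\Big).$$
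For $b=\lambda\sqrt{t_n}$ the first term in the exponent is $O(t_n^{V/(V+1)})=o(n)$. The probabilities are therefore summable for each $s>0$, and the Borel-Cantelli lemma finishes the proof. ■

**Remark 6** For $V=1$ the exponent $2$ is optimal, by an example of the kind studied by Jiang (2002). Let $X$ be uniform on $[0,1]$, let $\eta\equiv3/4$, and let $\mathcal H=\{x\mapsto g(x-a):a\in\mathbb R\}$. Condition 1 holds because a constant function minimizes $R$. Take $\gamma=1$, and break ties so that each chosen threshold is $-1$ or a midpoint between neighboring sample points.

The nearest neighbor rule is a combination of these $n$ classifiers with coefficients in $\{-1,0,1\}$, and its edge is always $1$. So $|\delta_k(h_k)|\ge1/n$ at every step, and $R_n(f_t)\le(1-n^{-2})^{t/2}<1/n$ for $n\ge2$ and $t\ge2n^2\ln n$. The output is then correct on the sample and constant between consecutive midpoints, so it is the nearest neighbor rule. The same is true if the algorithm halts early. The expected risk of this rule is $3/8$, while $L^\star=1/4$.
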